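\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Fundamental Limits of Graph Shifts over the Air:\\ Channel Knowledge Helps Only at Exponential Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph neural networks over the air (AirGNNs) perform a graph shift by letting all nodes broadcast at once over fading links. This paper determines how accurately any code can perform such a shift on regular graphs of large degree $d$, at a fixed received signal-to-noise ratio. Nodes may use arbitrary nonlinear encoders and decoders, code $F$ features jointly over $CF$ channel uses, and know every channel coefficient of the network in advance. For white features, fading of mean $\mu$ and variance $\delta^2$, noise of variance $\sigma^2$ and $C\ge1$, the optimal normalized error converges to $(\sigma^2+\delta^2)/(\sigma^2+\delta^2+C\mu^2)$ whenever $\log F=o(d^2)$. Uncoded repetition attains this error with no channel state information (CSI). CSI does help at exponential width: for continuous symmetric fading and $C\ge2$, the optimal error falls to its fading-free value $\sigma^2/(\sigma^2+C\mu^2)$. The transition occurs at $\log F\asymp d^2$ on geometric grids and at $\log F\asymp nd$ on expanders with $n$ nodes. The converse rests on a reduction of arbitrary codes to linear ones that holds uniformly in the blocklength.
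\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) alternate local computations with graph shifts, in which each node sums the features of its neighbors \cite{gama}. When the nodes are sensors or robots \cite{tolstaya}, the shifts are the only steps that require communication. Gao and G\"und\"uz \cite{gao} proposed to carry them out over the air: all nodes transmit uncoded features simultaneously, and the wireless medium adds them. The number of channel uses is then independent of the degree, but each summand is multiplied by a random channel coefficient. They bound the resulting error from above, design AirGNNs with and without channel state information (CSI), and observe that neither design always outperforms the other. This leaves two questions open. Is the error caused by fading a defect of uncoded transmission, which a digital or learned code could remove? And how much is CSI worth?

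Much is known for a single receiver. Uncoded transmission is optimal in some Gaussian problems with matched bandwidth \cite{gastpar}, lattice codes can outperform it when there is spare bandwidth \cite{nazer}, and transmitters with CSI can invert their channels \cite{zhu}. A graph shift is different, because each broadcast reaches $d$ receivers through $d$ unrelated coefficients.

For several receivers, the work in \cite{chen} optimizes linear precoders over multiple slots, and \cite{lin} gives each transmitter at least as many antennas as it has receivers. Alignment methods for computation are developed in \cite{niesen,suh}, with converses for deterministic networks in \cite{suh}. Recently, \cite{dong} determined the degrees of freedom of over-the-air computation with two transmitters and two receivers. In interference networks, CSI removes the loss due to the number of users if one codes over exponentially many channel states \cite{cadambe,ergodic}, and \cite{li} bounds from below the number of states that linear schemes need. We are not aware of a converse for unrestricted codes that captures the effect of fading on a large graph.

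This paper provides such a converse and matches it. The contributions are the following.

\begin{enumerate}[(i)]
\item \emph{Reduction to linear codes (Section \ref{sec:linear}).} For any bounded channel realization, every code is matched by a linear code at all receivers simultaneously, up to a normalized error $O(d^{-1/33})$. The bound is uniform in the blocklength at a fixed bandwidth ratio.

\item \emph{Optimality of blind transmission (Section \ref{sec:converse}).} We find the limit of the optimal error over all codes with global CSI, for every width $F$ below an exponential threshold set by the graph. The uncoded shift without CSI attains this limit.

\item \emph{The width at which CSI helps (Section \ref{sec:wide}).} We give a code that reduces fading at exponential width and is optimal for symmetric fading. This determines the order of the critical value of $\log F$ for expanders, complete graphs and geometric grids.
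\end{enumerate}

Section \ref{sec:model} describes the model and Section \ref{sec:conclusion} concludes. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\KL$ for relative entropy and $\mathsf h$ for differential entropy. Logarithms are natural. A random vector $\xi$ is \emph{$K$-sub-Gaussian} if $\E e^{\langle a,\xi\rangle}\le e^{K\|a\|^2/2}$ for all $a$. Such a vector is centered and has $\Cov(\xi)\preceq KI$.

\section{Graph Shifts over the Air}\label{sec:model}

Let $\mathcal G$ be a simple $d$-regular graph on $n$ nodes, and let $\Nb_i$ be the neighborhood of node $i$. Node $j$ holds $x_j\in\R^F$. The \emph{width} $F$ counts all features that are coded together, including those of a batch of graph signals. Node $i$ wants the normalized shift
\begin{equation}
s_i=\frac1{\sqrt d}\sum_{j\in\Nb_i}x_j .
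\end{equation}

\begin{assumption}\label{as:x}
The vectors $x_j$ are independent and $1$-sub-Gaussian, with covariance $I$.
\end{assumption}

Standard Gaussian features and uniform $\pm1$ features are examples.

\smallskip\noindent\textbf{Communication channel.} Node $j$ broadcasts $u_j\in\R^T$ over $T$ slots, and node $i$ receives
\begin{equation}\label{eq:channel}
y_i=\frac1{\sqrt d}\sum_{j\in\Nb_i}H_{ij}u_j+\sigma z_i,\qquad H_{ij}=\diag(h_{ij}^1,\dots,h_{ij}^T),
\end{equation}
where $\sigma>0$ and the $z_i$ are independent standard Gaussian vectors. This is the channel of \cite{gao}, scaled so that the received signal-to-noise ratio (SNR) does not depend on $d$. An ordered pair $(i,j)$ with $j\in\Nb_i$ is a \emph{link}. Features, channel coefficients and noise are mutually independent.

\begin{assumption}\label{as:h}
The coefficients $h_{ij}^t$ are i.i.d.\ over links and slots, with mean $\mu$, variance $\delta^2$ and a finite eighth moment.
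\end{assumption}

This covers the Rayleigh, Gaussian and Bernoulli laws considered in \cite{gao}.

\begin{definition}[Code]\label{def:code}
Let $H$ be the collection of all channel coefficients. In a code, $u_j$ is any function of $x_j$, $H$ and private randomness with $\E\|u_j\|^2\le T$, where the expectation includes $H$. The estimate $\hat s_i$ is any function of $(y_i,x_i,H)$. The error of the code is
\[
D=\frac1{nF}\sum_{i=1}^n\E\|\hat s_i-s_i\|^2 ,
\]
and $D^\star$ is the infimum of $D$ over all codes.
\end{definition}

The definition includes power control, scheduling, digital and lattice codes, and trained neural transceivers. The estimate $\hat s_i=0$ gives $D=1$.

\smallskip\noindent\textbf{Blind code.} Put $r=\min\{F,T\}$. Choose $V\in\R^{T\times F}$ with unit-norm rows such that $V^\top V$ has $r$ nonzero eigenvalues, all equal to $T/r$. For $T\le F$ take $V=[I\ 0]$, and for $T>F$ take a unit-norm tight frame \cite{goyal}. Every node sends $u_j=Vx_j$. Averaging over the channel as well as the features,
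\[
\E y_is_i^\top=\mu V,\qquad \E y_iy_i^\top=\mu^2VV^\top+(\sigma^2+\delta^2)I .
\]
The decoder $\hat s_i=\mu V^\top(\E y_iy_i^\top)^{-1}y_i$ therefore has error
\begin{equation}\label{eq:blind}
D=\Delta\Big(\frac{\mu^2}{\sigma^2+\delta^2},\frac TF\Big),\qquad\text{where}\quad \Delta(\rho,C)=1-\frac{\rho C}{1+\rho\max\{C,1\}} .
\end{equation}
This code uses no CSI at either end. If $T/F$ is an integer, $V$ can be a stack of identity matrices. The code then repeats the uncoded shift of \cite{gao} $T/F$ times and rescales the sum of the receptions.

\section{Reduction to Linear Codes}\label{sec:linear}

The pair $(s_i,y_i)$ is a sum of $d$ independent vectors and noise, so one expects it to be nearly Gaussian. However, its dimension may be exponential in $d$, and the code designer chooses the laws of the summands. The expectation is in fact false as stated. A codebook of very small rate can have full covariance, while a sum of $d$ codewords has negligible entropy per coordinate. We show that a small amount of side information removes every obstruction of this kind.

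\subsection{Gaussian Approximation in Any Dimension}

\begin{theorem}\label{thm:clt}
Let $K\ge1$. Every random vector $\xi$ in $\R^N$ with $\E\|\xi\|^2<\infty$ can be coupled with a random variable $W$, in a way that depends only on $K$ and the law of $\xi$, so that
\begin{equation}\label{eq:side}
I(\xi;W)\le \E\|\xi\|^2/K,\qquad \Cov(\xi\mid W)\preceq KI\quad\text{a.s.},
\end{equation}
and the following holds. Let $(\xi_j,W_j)_{j=1}^d$ be independent pairs of this kind with $d\ge K^{33}$. Let $A_j\in\R^{N\times N}$ satisfy $\|A_j\|\le B$, where $B\ge1$, and let $z$ be an independent standard Gaussian vector. Put
\[
\zeta=z+\frac1{\sqrt d}\sum_{j=1}^dA_j\big(\xi_j-\E[\xi_j\mid W_j]\big),\qquad \mathcal P=\frac1d\sum_{j=1}^d\E\|\xi_j\|^2 .
\]
Then
\begin{equation}\label{eq:clt}
\E\KL\big(P_{\zeta\mid W_1,\dots,W_d}\,\big\|\,\mathsf N(0,\Cov\zeta)\big)\le \frac{24B^5(N+\mathcal P)}K .
\end{equation}
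\end{theorem}
\begin{proof}See Appendix \ref{app:clt}.\end{proof}

With $K=d^{1/33}$ and bounded power, both the side information and the divergence are $O(d^{-1/33})$ per coordinate, whatever the dimension. Earlier entropic central limit theorems with such uniformity assume strong log-concavity or a Poincar\'e inequality \cite{emz,dimfree}, which a codebook does not satisfy. The conditional theorem in \cite{ye} concerns a fixed law. The idea of splitting an arbitrary law into well-behaved parts at a small information cost is taken from Eldan \cite{eldan}, whose decomposition controls the covariances of the parts; see also \cite{austin}. Our $W$ is the output of an optimal rate-distortion test channel whose reproduction specifies both a mean and a covariance.

\subsection{Optimality of Linear Codes}

Fix the matrices $H_{ij}$. The linear code $u_j=V_jx_j$ with its best linear decoder has $\E\|\hat s_i-s_i\|^2=F-\Psi_i(H,\sigma)$, where
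\begin{equation}\label{eq:psi}
\Psi_i(H,\sigma)=\tr\big(R_i^\top\Sigma_i^{-1}R_i\big),\quad R_i=\frac1d\sum_{j\in\Nb_i}H_{ij}V_j,\quad \Sigma_i=\sigma^2I+\frac1d\sum_{j\in\Nb_i}H_{ij}V_jV_j^\top H_{ij}^\top .
\end{equation}

\begin{theorem}\label{thm:linear}
Let Assumption \ref{as:x} hold and let $1\le K\le d^{1/33}$. Let the $H_{ij}$ in \eqref{eq:channel} be any deterministic $T\times T$ matrices with $\|H_{ij}\|\le B\sigma$, where $B\ge1$. For every code there are matrices $V_j\in\R^{T\times F}$ with $\|V_j\|_{\rm F}^2\le\E\|u_j\|^2$ and $\|V_j\|^2\le K$ such that, at every node $i$,
\begin{equation}
\E\|\hat s_i-s_i\|^2\ge F-\Psi_i(H,\sigma)-\frac{200B^5(F+T)}K .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:linear}.\end{proof}

The same precoder $V_j$ serves all $d$ neighbors of node $j$. This is possible because the side information in Theorem \ref{thm:clt} does not depend on the matrices $A_j$. The operator norm bound prevents $V_j$ from concentrating its energy in a few directions, and the next section relies on it.

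\section{Optimality of Blind Transmission}\label{sec:converse}

From here on, Assumptions \ref{as:x} and \ref{as:h} hold, and $\sigma$ and the fading law are fixed. We consider a sequence of graphs, widths and blocklengths with
\[
d\to\infty,\qquad T/F\to C\in(0,\infty).
\]
There is no restriction on $n$, and $F$ may stay bounded. The graph enters through the following quantity.

\begin{definition}[Partition profile]
Let $\hat{\mathcal G}$ be the bipartite graph that has a transmitter copy and a receiver copy of each node, and whose edges are the $nd$ links. For an integer $k\ge1$, let $q_k$ be the largest fraction of links that lie inside parts, over all partitions of the $2n$ vertices of $\hat{\mathcal G}$ into parts of size at most $k$.
\end{definition}

Each receiver has at most $k$ links inside its own part, so $q_k\le k/d$ for every graph.

\begin{theorem}\label{thm:converse}
\begin{enumerate}[(a)]
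\item For all graphs and widths, $\liminf D^\star\ge\Delta(\mu^2/\sigma^2,C)$.
\item If there is a sequence $k$ with $q_k\to0$ and $\log F=o(kd)$, then
\begin{equation}\label{eq:main}
\lim D^\star=\Delta\Big(\frac{\mu^2}{\sigma^2+\delta^2},C\Big).
\end{equation}
In particular, \eqref{eq:main} holds on every sequence of regular graphs if $\log F=o(d^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:converse}.\end{proof}

The limit in \eqref{eq:main} is the error \eqref{eq:blind} of the blind code. Global noncausal CSI and unrestricted coding together thus give no asymptotic gain. For $C\ge1$ the limit is at least $\delta^2/(\delta^2+C\mu^2)$ at every SNR, so fading creates an error floor that more power cannot lower. Part (a) shows that if $\mu=0$, then $D^\star\to1$ at \emph{every} width: no code recovers a constant fraction of the shift.

Both conclusions depend on serving many receivers. With a single receiver and $\mu=0$, transmitters could correct the signs of their channels and recover a constant fraction of the sum. The truncated channel inversion of \cite{gao} similarly adapts an amplitude to each link, whereas one broadcast has a single amplitude for all $d$ links, as noted in \cite{chen}. Under the hypothesis of part (b), no code with a bounded number of slots per feature can substitute for that inversion.

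\section{The Width at Which CSI Helps}\label{sec:wide}

\subsection{Pairing of Slots}

If $T$ is large enough, most slots have a partner in which every strong link is weak and every weak link is strong. Sending the same symbol in both slots reduces the fading. This pairing idea comes from ergodic interference alignment \cite{ergodic}. We apply it separately in each part of a partition of $\hat{\mathcal G}$, so the required width depends on the size of the parts and not on $n$.

Suppose the fading law has no atoms. Let $\Theta$ be its quantile function, let $U$ be uniform on $(0,1)$, and put
\[
\delta_*^2=\tfrac12\Var\big(\Theta(U)+\Theta(1-U)\big).
\]
Since $\Theta$ is strictly increasing, $\Theta(U)$ and $\Theta(1-U)$ have negative covariance, and hence $\delta_*<\delta$. If the law is symmetric about $\mu$, then $\delta_*=0$.

\begin{theorem}\label{thm:pairing}
Suppose the fading law has no atoms and $C\ge2$. If there is a sequence $k$ with $q_k\to1$ and $kd=o(\log F)$, then
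\[
\limsup D^\star\le\Delta\Big(\frac{\mu^2}{\sigma^2+\delta_*^2},C\Big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:pairing}.\end{proof}

For $\mu\ne0$ this is strictly smaller than the error of the blind code. For symmetric fading it meets the lower bound of Theorem \ref{thm:converse}(a).

\subsection{Critical Width}

We call the graphs \emph{expanders} if all adjacency eigenvalues other than the largest are $o(d)$ in absolute value. Complete graphs are an example. A \emph{geometric grid} has node set $\mathbb Z_m^2$ and joins distinct nodes at $\ell_\infty$ distance at most $a$, where $m\ge 2a+1$. Its degree is $d=(2a+1)^2-1$.

\begin{corollary}\label{cor:threshold}
Put $w=nd$ for expanders and $w=d^2$ for geometric grids. Let $C\ge2$, and let the fading law have no atoms and be symmetric about $\mu$. Then
\begin{equation}
\lim D^\star=
\begin{cases}
\dfrac{\sigma^2+\delta^2}{\sigma^2+\delta^2+C\mu^2}&\text{if }(\log F)/w\to0,\\[3mm]
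\dfrac{\sigma^2}{\sigma^2+C\mu^2}&\text{if }(\log F)/w\to\infty .
\end{cases}
\end{equation}
Without symmetry the first case is unchanged. In the second case, $\limsup D^\star$ is then strictly below the first value whenever $\mu\neq0$.
\end{corollary}
\begin{proof}See Appendix \ref{app:threshold}.\end{proof}

\smallskip\noindent\textbf{Discussion.} On a geometric grid, the critical width is exponential in the number of links within a neighborhood. On an expander it is exponential in the number of links of the whole network, even though each node hears only $d$ of them.

The results concern one shift of a white graph signal at a fixed received SNR. They do not cover protocols in which nodes relay what they hear during the shift, and they bound the error of the shift rather than the loss of a downstream task. They are also asymptotic: the constants and the exponent $1/33$ are not optimized and give no useful estimate at small degrees.

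\section{Conclusion}\label{sec:conclusion}

This paper characterized the best accuracy of a graph shift over the air when the degree is large. Arbitrary codes reduce to linear codes at every blocklength. Below an exponential width, linear codes with global CSI do no better than uncoded transmission without CSI, so the simplest AirGNN shift is asymptotically optimal among all codes. Above that width, pairing slots reduces the fading, and removes it when the law is symmetric. It remains to find the optimal error when $\log F$ is a constant multiple of the critical scale, to treat asymmetric fading and $C<2$ above that scale, and to allow relaying.

\appendices

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Write $m_\nu$ and $\Gamma_\nu$ for the mean and covariance of a law $\nu$. The proofs use the Donsker--Varadhan inequality $\KL(\nu\|\pi)\ge\E_\nu g-\log\E_\pi e^g$. Taking $g$ linear shows that if $\xi\sim\pi$ is $K$-sub-Gaussian, then
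\begin{equation}\label{eq:sg}
\|m_\nu\|^2\le2K\KL(\nu\|\pi),\qquad\text{and hence}\qquad \E\big\|\E[\xi\mid Y]\big\|^2\le2K\,I(\xi;Y)
\end{equation}
for any $Y$. We also use the standard bound $I(X;X+\sqrt\tau z)\le\E\|X\|^2/(2\tau)$ for an independent standard Gaussian $z$.

Take $W$ from Lemma \ref{lem:decomp} in Appendix \ref{app:lemmas}, which gives \eqref{eq:side}. From now on write $W=(W_1,\dots,W_d)$, $\tilde\xi_j=\xi_j-\E[\xi_j\mid W_j]$ and $\Gamma_j=\Cov(\xi_j\mid W_j)$. Given $W$, the $\tilde\xi_j$ are independent, $K$-regular and $K$-sub-Gaussian. Define
\[
\zeta_j=z+d^{-1/2}\sum_{l\le j}A_l\tilde\xi_l,\qquad \Omega_j=\Cov\zeta_j\succeq I,\qquad S_j=\Omega_j-\Omega_{j-1}=d^{-1}A_j(\E\Gamma_j)A_j^\top,
\]
and let
\[
\mathcal I_j=\mathsf h(\zeta_j\mid W)-\mathsf h(\zeta_{j-1}\mid W)=I(\tilde\xi_j;\zeta_j\mid W),\qquad \mathcal I=\sum_j\mathcal I_j .
\]
The left side of \eqref{eq:clt} equals $\mathcal D=\frac12\log\det\Omega_d-\mathcal I$. Both $\mathcal D$ and $\mathcal I$ are nonnegative, and
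\begin{equation}\label{eq:trivial}
\mathcal D+\mathcal I\le\tfrac12\tr(\Omega_d-I)\le B^2\mathcal P/2 .
\end{equation}
Put $\gamma=2KB^4/d$. If $\gamma>1$, then $2B^4>K^{32}$, so $B^3\ge K/2$ and \eqref{eq:trivial} proves the theorem. Assume $\gamma\le1$.

\smallskip\noindent\textbf{One increment.} Let $\theta=d^{-1/2}A_j^\top\Omega_j^{-1}\zeta_j$. Given $W$, the vector $\zeta_j$ is $(1+KB^2)$-sub-Gaussian, so $\theta$ is $\gamma$-sub-Gaussian. Apply Lemma \ref{lem:step} conditionally on $W$ and use data processing to get
\begin{equation}\label{eq:inc}
(1+K^{-1})\mathcal I_j\ge\E\langle\theta,\tilde\xi_j\rangle-\tfrac12\E\,\theta^\top\Gamma_j\theta-10K^2\gamma^{9/8}N .
\end{equation}
Split $\theta=\theta'+\theta''$, with $\theta'=d^{-1/2}A_j^\top\Omega_j^{-1}\zeta_{j-1}$ and $\theta''=d^{-1}A_j^\top\Omega_j^{-1}A_j\tilde\xi_j$. The vector $\theta'$ is centered and independent of $(\xi_j,W_j)$. With $a_j=\tr(\Omega_j^{-1}S_j)$ and $\epsilon=K^2B^4N/d^2$, this gives
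\[
\E\langle\theta,\tilde\xi_j\rangle=a_j,\qquad
\E\,\theta^\top\Gamma_j\theta=\tr\big(\Omega_j^{-1}S_j\Omega_j^{-1}\Omega_{j-1}\big)+\E\,\theta''^\top\Gamma_j\theta''\le a_j+\epsilon .
\]
Since $\|S_j\|_{\rm F}^2\le\epsilon$, we also have
\[
\log\det\Omega_j-\log\det\Omega_{j-1}\le\tr(\Omega_{j-1}^{-1}S_j)=a_j+\tr\big(\Omega_{j-1}^{-1}S_j\Omega_j^{-1}S_j\big)\le a_j+\epsilon .
\]

\smallskip\noindent\textbf{Summation.} Substituting these estimates into \eqref{eq:inc} and summing over $j$ yields
\[
(1+K^{-1})\mathcal I\ge\tfrac12\log\det\Omega_d-d\epsilon-10K^2d\gamma^{9/8}N .
\]
By \eqref{eq:trivial} and $d\ge K^{33}$,
\[
\mathcal D\le\frac{B^2\mathcal P}{2K}+\frac{K^2B^4N}d+22B^{9/2}K^{25/8}d^{-1/8}N\le\frac{24B^5(N+\mathcal P)}K .
\]

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

We prove a more general inequality, which will also handle unbounded fading. Let the $H_{ij}$ be any deterministic matrices and let the energies $E_j=\E\|u_j\|^2$ be any finite numbers. Put $\bar E_i=d^{-1}\sum_{j\in\Nb_i}E_j$. Let $\sigma^2=\sigma_0^2+\sigma_1^2$ with $\sigma_0,\sigma_1>0$, and let $H^\circ_{ij}$ be any matrices with $\|H_{ij}^\circ\|\le B\sigma_0$, where $B\ge1$. We construct $V_j$ with $\|V_j\|_{\rm F}^2\le E_j$ and $\|V_j\|^2\le K$ such that
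\begin{equation}\label{eq:general}
\E\|\hat s_i-s_i\|^2\ge F-\Psi_i(H^\circ,\sigma_0)-\frac{98B^5(2F+T+\bar E_i)}K-\frac{2K}{\sigma_1^2d}\sum_{j\in\Nb_i}\|H_{ij}-H^\circ_{ij}\|_{\rm F}^2 .
\end{equation}
When $H^\circ=H$, the same argument applies with $\sigma_0=\sigma$, without the observation $y^1$ below and without the last term. That case, with $E_j\le T$, is the theorem.

\smallskip\noindent\textbf{Precoders.} Apply Theorem \ref{thm:clt} to $\xi_j=(x_j,u_j)$, so that $N=F+T$. Write $(\tilde x_j,\tilde u_j)=\xi_j-\E[\xi_j\mid W_j]$ and set $V_j=\E\,\tilde u_j\tilde x_j^\top$. Since $\Cov\tilde x_j\preceq I$,
\[
0\preceq\Cov(\tilde u_j-V_j\tilde x_j)\preceq\Cov\tilde u_j-V_jV_j^\top .
\]
Thus $V_jV_j^\top\preceq\Cov\tilde u_j\preceq KI$, which gives both norm bounds.

\smallskip\noindent\textbf{A stronger receiver.} Fix $i$. Sums below run over $j\in\Nb_i$, and $W$ and $\xi$ collect the variables of these nodes. With independent standard Gaussian vectors $z^0,z^1,z'$, define
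\[
\tilde s=d^{-1/2}\sum\tilde x_j,\qquad s'=\tilde s+z',
\]
\[
y^0=d^{-1/2}\sum H^\circ_{ij}\tilde u_j+\sigma_0z^0,\qquad y^1=d^{-1/2}\sum(H_{ij}-H^\circ_{ij})\tilde u_j+\sigma_1z^1 .
\]
We may take $\sigma z_i=\sigma_0z^0+\sigma_1z^1$. Then $y_i$ and $s_i-\tilde s$ are functions of $(y^0,y^1,W)$, and $x_i$ is independent of all these variables. Let $m=\E[\tilde s\mid y^0,y^1,W]=\E[s'\mid y^0,y^1,W]$. Every decoder satisfies
\begin{equation}\label{eq:genie}
\E\|\hat s_i-s_i\|^2\ge\E\|\tilde s\|^2-\E\|m\|^2 .
\end{equation}
Here $\mathcal P=F+\bar E_i$. Assumption \ref{as:x}, \eqref{eq:sg} and \eqref{eq:side} give $\E\|\tilde s\|^2\ge F-2\mathcal P/K$.

\smallskip\noindent\textbf{The conditional mean is nearly linear.} The vector $\zeta=(s',y^0/\sigma_0)$ has the form in Theorem \ref{thm:clt}, with $A_j=\diag(I,H^\circ_{ij}/\sigma_0)$. Let $Gy^0$ be the best linear predictor of $\tilde s$ from $y^0$. Under $\mathsf N(0,\Cov\zeta)$, the conditional law of $s'$ given $y^0$ is $\mathsf N(Gy^0,\Omega)$ with $\Omega\preceq\Cov s'\preceq2I$. By the chain rule for relative entropy,
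\[
\E\KL\big(P_{s'\mid y^0,y^1,W}\,\|\,\mathsf N(Gy^0,\Omega)\big)\le\frac{24B^5(N+\mathcal P)}K+I(s';y^1\mid y^0,W).
\]
Given $(\xi,W)$, the vector $y^1$ is independent of $(s',y^0)$. The last term is therefore at most
\[
I(\xi;y^1\mid W)\le\iota:=\frac K{2\sigma_1^2d}\sum\|H_{ij}-H_{ij}^\circ\|_{\rm F}^2 .
\]
Applying \eqref{eq:sg} to the $2$-sub-Gaussian law $\mathsf N(0,\Omega)$ yields
\[
\E\|m-Gy^0\|^2\le 96B^5(N+\mathcal P)/K+4\iota .
\]

The difference $m-Gy^0$ is orthogonal to all linear functions of $y^0$, so $\E\|m\|^2=\E\|Gy^0\|^2+\E\|m-Gy^0\|^2$. Evaluate \eqref{eq:psi} at $(H^\circ,\sigma_0)$. Then $\E\,y^0\tilde s^\top=R_i$ and $\Cov y^0\succeq\Sigma_i$, so $\E\|Gy^0\|^2\le\Psi_i(H^\circ,\sigma_0)$. Substitution into \eqref{eq:genie} proves \eqref{eq:general}.

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

The blind code gives the upper bound in (b). For the last assertion of (b), take $k=1+\lceil\sqrt{\log F}\rceil$, so that $q_k\le k/d\to0$ and $(\log F)/(kd)\le\sqrt{\log F}/d\to0$. It remains to prove the two lower bounds.

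\smallskip\noindent\textbf{Truncation.} Fix $\sigma_0\in(0,\sigma)$ and a large number $b$. For each coefficient $h$ put
\[
h^\circ=h\mathbf 1_{|h|\le b}+\E[h\mathbf 1_{|h|>b}].
\]
It has mean $\mu$ and variance $\delta_b^2$, and $|h^\circ|\le2b$. As $b\to\infty$, Assumption \ref{as:h} gives $\delta_b\to\delta$ and $\E(h-h^\circ)^2=o(b^{-6})$.

Take any code and condition on $H$. The pairs $(x_j,u_j)$ are then independent, and their energies $E_j=E_j(H)$ satisfy $\E E_j\le T$. For large $d$, apply \eqref{eq:general} with $K=b^6$ and $B=2b/\sigma_0$. Averaging over $i$ and $H$ gives
\begin{equation}\label{eq:trunc}
D\ge1-\E\bar\Psi/F-\varepsilon_b ,
\end{equation}
where $\varepsilon_b\to0$ as $b\to\infty$, uniformly along the sequence and over codes. Here $\bar\Psi$ is the maximum of $n^{-1}\sum_i\Psi_i(H^\circ,\sigma_0)$ over all $V_j$ with $\|V_j\|_{\rm F}^2\le E_j$ and $\|V_j\|^2\le K$.

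We now fix $b$ and let $d\to\infty$. The estimates below hold simultaneously for all such $V_j$, so the precoders may depend on $H$.

\smallskip\noindent\textbf{The signal term.} Let $\bar V_i=d^{-1}\sum_{j\in\Nb_i}V_j$ and $\bar R_i=\mu\bar V_i$. Note that $\|\bar V_i\|_{\rm F}^2\le\bar E_i$. Row $t$ of $R_i-\bar R_i$ is
\[
\frac1d\sum_{j\in\Nb_i}(h_{ij}^{\circ t}-\mu)v_j^t ,
\]
where $v_j^t$ is row $t$ of $V_j$ and $\|v_j^t\|^2\le K$. After rescaling, apply Lemma \ref{lem:spectral} to each slot separately, with $J=1$ and part size $\lceil\sqrt d\rceil$. Since $\alpha$ in that lemma is arbitrary,
\begin{equation}\label{eq:R}
\frac1n\sum_i\|R_i-\bar R_i\|_{\rm F}^2\le T\eta_1(H),\qquad\E\eta_1\to0 .
\end{equation}

\smallskip\noindent\textbf{The covariance term.} Assume the hypothesis of (b). Let $Q_j=V_jV_j^\top$, $\bar Q_i=d^{-1}\sum_{j\in\Nb_i}Q_j$ and
\[
\bar\Sigma_i=\sigma_0^2I+\mu^2\bar Q_i+\delta_b^2\diag(\bar Q_i),
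\]
where $\diag$ keeps the diagonal of a matrix. Entry $(t,t')$ of $\Sigma_i-\bar\Sigma_i$ is
\[
\frac1d\sum_{j\in\Nb_i}\big(h^{\circ t}_{ij}h^{\circ t'}_{ij}-\E\,h^{\circ t}_{ij}h^{\circ t'}_{ij}\big)Q_j(t,t').
\]
For each pair $(t,t')$, the factors in parentheses are bounded, centered and independent over links. Also $\|Q_j\|_{\rm F}^2\le K^2T$. Apply Lemma \ref{lem:spectral} to all $J=T^2$ pairs together. Since $q_k\to0$ and $\log J=o(kd)$,
\begin{equation}\label{eq:S}
\frac1n\sum_i\|\Sigma_i-\bar\Sigma_i\|_{\rm F}^2\le T\eta_2(H),\qquad\E\eta_2\to0 .
\end{equation}
This is the only step that restricts the width.

\smallskip\noindent\textbf{A trace inequality.} Let $r=\min\{F,T\}$ and $\omega(x)=x/(1+x/r)$. On $[0,\infty)$ this function is increasing, concave and $1$-Lipschitz, and $\omega(\rho T)/F=1-\Delta(\rho,T/F)$. For $R\in\R^{T\times F}$ and $\Xi\succ0$, the matrix $M=R^\top\Xi^{-1}R$ has rank at most $r$. Jensen's inequality for its eigenvalues gives
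\begin{equation}\label{eq:rank}
\tr\big(R^\top(RR^\top+\Xi)^{-1}R\big)=\tr\big(M(I+M)^{-1}\big)\le\omega(\tr M).
\end{equation}
Put $c=2b\sqrt K$. The matrices $R_i$ and $\bar R_i$ have operator norm at most $c$ and Frobenius norm at most $c\sqrt T$.

\smallskip\noindent\textbf{Part (a).} By convexity, $\Sigma_i\succeq R_iR_i^\top+\sigma_0^2I$. Hence
\[
\Psi_i\le\omega\big(\|R_i\|_{\rm F}^2/\sigma_0^2\big)\le\omega\big(\mu^2\bar E_i/\sigma_0^2\big)+2c\sigma_0^{-2}\sqrt T\,\|R_i-\bar R_i\|_{\rm F}.
\]
By Jensen's inequality and \eqref{eq:R}, $\E\bar\Psi\le\omega(\mu^2T/\sigma_0^2)+o(T)$. Insert this into \eqref{eq:trunc}, and let $b\to\infty$ and then $\sigma_0\to\sigma$.

\smallskip\noindent\textbf{Part (b).} Since $\Sigma_i,\bar\Sigma_i\succeq\sigma_0^2I$, the resolvent identity gives
\begin{equation}\label{eq:cont}
\Psi_i\le\tr\big(\bar R_i^\top\bar\Sigma_i^{-1}\bar R_i\big)+2c\sigma_0^{-2}\sqrt T\,\|R_i-\bar R_i\|_{\rm F}+c^2\sigma_0^{-4}\sqrt T\,\|\Sigma_i-\bar\Sigma_i\|_{\rm F}.
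\end{equation}
Let $p_t$ be the squared norm of row $t$ of $\bar V_i$, so that $\sum_tp_t\le\bar E_i$. From $\bar Q_i\succeq\bar V_i\bar V_i^\top$ we get $\bar\Sigma_i\succeq\bar R_i\bar R_i^\top+\Xi$, where $\Xi$ is diagonal with entries $\sigma_0^2+\delta_b^2p_t$. The function $\chi(p)=\mu^2p/(\sigma_0^2+\delta_b^2p)$ is nondecreasing and concave. By \eqref{eq:rank}, the first term of \eqref{eq:cont} is at most
\[
\omega\Big(\sum_t\chi(p_t)\Big)\le\omega\big(T\chi(\bar E_i/T)\big).
\]
Jensen's inequality, \eqref{eq:R} and \eqref{eq:S} now give $\E\bar\Psi\le\omega(T\chi(1))+o(T)$. By \eqref{eq:trunc},
\[
\liminf D^\star\ge\Delta\Big(\frac{\mu^2}{\sigma_0^2+\delta_b^2},C\Big)-\varepsilon_b .
\]
Letting $b\to\infty$ and then $\sigma_0\to\sigma$ completes the proof.

\section{Proof of Theorem \ref{thm:pairing}}\label{app:pairing}

Put $T'=\lfloor T/2\rfloor$ and write $h_{ij}^t=\Theta(U_{ij}^t)$ with independent uniform $U_{ij}^t$. Since the law has no atoms, $U_{ij}^t$ is a function of $h_{ij}^t$.

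\smallskip\noindent\textbf{A reference channel.} Consider \eqref{eq:channel} with $T'$ slots, noise variance $\sigma^2/2$ and coefficients
\[
\bar h_{ij}^t=\tfrac12\big(\Theta(U^t_{ij})+\Theta(1-U^t_{ij})\big),\qquad t\le T'.
\]
These are i.i.d.\ with mean $\mu$ and variance $\delta_*^2/2$. Let $V$ be the precoder of the blind code for this channel. By \eqref{eq:blind} and $C\ge2$, the error of that code tends to
\[
\Delta\Big(\frac{2\mu^2}{\sigma^2+\delta_*^2},\frac C2\Big)=\Delta\Big(\frac{\mu^2}{\sigma^2+\delta_*^2},C\Big).
\]
Its decoder has the form $R^\top(RR^\top+\tau I)^{-1}$ with $\tau\ge\sigma^2/2$, so its norm is at most $1/\sigma$. It is therefore enough to reproduce the outputs of the reference channel with arbitrarily small mean squared error per slot, on average over the nodes.

\smallskip\noindent\textbf{Matching.} Fix $\varepsilon>0$. Choose $\ell$ equal bins of $(0,1)$ and a function $\psi$, constant on each bin, with $\E(\Theta(U)-\psi(U))^2\le\varepsilon$. Take a partition that attains $q_k$, and let $\mathcal A$ be a part. It contains $e\le kd$ links.

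The \emph{type} of a slot $t\le T'$ is the list of the bins of $1-U_{ij}^t$ over these links. The type of a slot $t\in(T',2T']$ is the list of the bins of $U_{ij}^t$. The types are independent and uniform on $\ell^e$ values. Let $\phi_{\mathcal A}$ be a bijection from the first $T'$ slots to the next $T'$ slots that preserves the type as often as possible. If $N_a$ and $N_a'$ count the slots of type $a$ in the two halves, the expected number of failures is
\[
\tfrac12\sum_a\E|N_a-N_a'|\le\tfrac12\,\ell^e\sqrt{2T'\ell^{-e}}\le\sqrt{T'\ell^{kd}}=o(T').
\]

\smallskip\noindent\textbf{The code.} A transmitter $j$ in part $\mathcal A$ sends $(Vx_j)_t$ in both slots $t$ and $\phi_{\mathcal A}(t)$. Its energy is $2T'\le T$. A receiver in part $\mathcal A'$ averages its receptions in slots $t$ and $\phi_{\mathcal A'}(t)$. The averaged noise is white Gaussian with variance $\sigma^2/2$ and is independent of $H$. We use the same noise in the reference channel.

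Given $H$, the features are independent and centered. The mean squared difference between the two outputs at node $i$ is therefore the average of the contributions of its $d$ links. Because $V$ has unit-norm rows, a link inside $\mathcal A$ contributes
\[
\tfrac14\,\E\sum_{t\le T'}\Big(\Theta\big(U_{ij}^{\phi_{\mathcal A}(t)}\big)-\Theta\big(1-U_{ij}^t\big)\Big)^2\le\tfrac34\Big(2\varepsilon T'+4\|\psi\|_\infty^2\sqrt{T'\ell^{kd}}\Big).
\]
To see this, replace $\Theta$ by $\psi$ in both terms. Each replacement has expected total squared error at most $\varepsilon T'$, since $\phi_{\mathcal A}$ is a bijection. The two values of $\psi$ agree whenever the type is preserved.

A link between two parts contributes at most $4T'\E h^2$, and such links form a fraction $1-q_k\to0$ of all links. The average difference per slot is thus at most $2\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows.

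\section{Proof of Corollary \ref{cor:threshold}}\label{app:threshold}

It suffices to verify the hypothesis of Theorem \ref{thm:converse}(b) in the first case and that of Theorem \ref{thm:pairing} in the second. For symmetric fading, Theorem \ref{thm:converse}(a) supplies the matching lower bound in the second case.

\smallskip\noindent\textbf{Expanders.} Let $\lambda=o(d)$ bound the absolute values of the nontrivial eigenvalues. By the expander mixing lemma \cite{hlw}, a part with $p$ receivers and $p'$ transmitters contains at most $dpp'/n+\lambda\sqrt{pp'}$ links. Summing over parts gives $q_k\le k/n+\lambda/d$. If $\log F=o(nd)$, take $k=1+\lceil\sqrt{n(\log F)/d}\rceil$. Then $q_k\to0$ and $\log F=o(kd)$. If $nd=o(\log F)$, take $k=2n$, for which $q_k=1$.

\smallskip\noindent\textbf{Geometric grids.} The case $\log F=o(d^2)$ is part of Theorem \ref{thm:converse}. If $d^2=o(\log F)$, choose integers $\ell$ with $\ell/a\to\infty$ and $\ell^2d=o(\log F)$. Cut $\mathbb Z_m$ into arcs with lengths between $\ell$ and $2\ell$, or leave it whole if $m<\ell$. Let each part consist of both copies of the nodes in a product of two arcs. The parts have at most $k=8\ell^2$ vertices, and $q_k\ge(1-2a/\ell)^2\to1$.

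\section{Lemmas and Proofs}\label{app:lemmas}

Fix $K\ge1$, and put $L=K^2$ and $f(\Gamma)=\Gamma(I+\Gamma/L)^{-1}$. Call a law $\pi$ on $\R^N$ with finite second moment \emph{$K$-regular} if every law $\nu$ with finite second moment satisfies
\begin{equation}\label{eq:regular}
\|m_\nu-m_\pi\|^2+\frac1{2L}\|f(\Gamma_\nu)-f(\Gamma_\pi)\|_{\rm F}^2\le2K\KL(\nu\|\pi).
\end{equation}
This property is invariant under translation.

A centered $K$-regular law is $K$-sub-Gaussian. Indeed, let $\nu$ be proportional to $e^{\langle a,x\rangle}\pi(dx)$ on a large ball. The logarithm of its normalizing constant is $\langle a,m_\nu\rangle-\KL(\nu\|\pi)$, which is at most $K\|a\|^2/2$ by \eqref{eq:regular}. Now let the ball grow.

\begin{lemma}\label{lem:decomp}
For every $\xi$ with finite second moment there is $W$ with $I(\xi;W)\le\tr(\Cov\xi)/K$ such that the conditional law of $\xi$ given $W$ is almost surely $K$-regular.
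\end{lemma}

\begin{proof}
We derive the classical optimality conditions of rate-distortion theory \cite{csiszar} for a particular distortion. For $w=(a,P)$ with $a\in\R^N$ and $0\prec P\preceq I$, let
\[
c(x,w)=(x-a)^\top(I+P)(x-a)+L(\tr P-N-\log\det P)\ge0 .
\]
For a law $\nu$, put $P_\nu=(I+\Gamma_\nu/L)^{-1}$ and $w_\nu=(m_\nu,P_\nu)$. The function $P\mapsto\tr(P\Gamma_\nu)+L(\tr P-\log\det P)$ is $L$-strongly convex in the Frobenius norm on $\{0\prec P\preceq I\}$, and its gradient vanishes at $P_\nu$. Therefore
\begin{equation}\label{eq:strong}
\E_\nu\big[c(\cdot,w)-c(\cdot,w_\nu)\big]\ge\|m_\nu-a\|^2+\tfrac L2\|P_\nu-P\|_{\rm F}^2 .
\end{equation}
Moreover, $\E_\nu c(\cdot,w_\nu)=\tr\Gamma_\nu+L\log\det(I+\Gamma_\nu/L)\le2\tr\Gamma_\nu$.

Let $\kappa(x,w)=e^{-c(x,w)/(2K)}\in(0,1]$. For a sub-probability measure $Q$ on the locally compact set of pairs $w$, let $Z_Q(x)=\int\kappa(x,w)Q(dw)$. The function $\kappa(x,\cdot)$ is continuous and vanishes at infinity. By Fatou's lemma, $Q\mapsto\E\log Z_Q(\xi)$ is upper semicontinuous on the vaguely compact set of such measures. Let $Q$ be a maximizer and put $Z=Z_Q$. Comparison with the point mass at $w_\nu$, where $\nu$ is the law of $\xi$, gives
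\begin{equation}\label{eq:value}
\E\log Z(\xi)\ge-\tr(\Cov\xi)/K .
\end{equation}
The measure $Q$ has mass one, since otherwise rescaling would improve it.

Perturb $Q$ to $(1-\varepsilon)Q+\varepsilon\delta_{w'}$ and let $\varepsilon\downarrow0$. Monotone convergence of the difference quotients gives
\begin{equation}\label{eq:kkt}
\E\big[\kappa(\xi,w')/Z(\xi)\big]\le1\qquad\text{for every }w'.
\end{equation}
The $Q$-average of the left side is one, so equality holds for $Q$-almost every $w'$.

Given $\xi$, draw $W$ from $\kappa(\xi,w)Q(dw)/Z(\xi)$. Then $W\sim Q$, and the conditional law $\pi_w$ of $\xi$ has density $\kappa(\cdot,w)/Z$ with respect to the law of $\xi$. Since $\kappa\le1$, we have $I(\xi;W)\le-\E\log Z(\xi)$, and \eqref{eq:value} gives the information bound.

Condition \eqref{eq:kkt} says that $\E_{\pi_w}\exp\big((c(\cdot,w)-c(\cdot,w'))/(2K)\big)\le1$. Take $w'=w_\nu$. The Donsker--Varadhan inequality and \eqref{eq:strong} then give
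\[
\|m_\nu-a\|^2+\tfrac L2\|P_\nu-P\|_{\rm F}^2\le2K\KL(\nu\|\pi_w).
\]
Almost every $\pi_w$ has finite second moment, and the choice $\nu=\pi_w$ shows that $w=w_{\pi_w}$. Since $f(\Gamma_\nu)=L(I-P_\nu)$, the last display is \eqref{eq:regular}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\xi$ have a centered $K$-regular law $\pi$ with covariance $\Gamma$. Let $\theta$ be any $\gamma$-sub-Gaussian vector in $\R^N$, jointly distributed with $\xi$, where $0<\gamma\le1$. Then
\[
(1+K^{-1})\,I(\xi;\theta)\ge\E\langle\theta,\xi\rangle-\tfrac12\E\,\theta^\top\Gamma\theta-10K^2\gamma^{9/8}N .
\]
\end{lemma}

\begin{proof}
\textbf{A smoothed variational bound.} Let $\Lambda(p)=\log\E e^{\langle p,\xi\rangle}$, which is finite, smooth, convex and nonnegative. Its Moreau envelope is
\[
\Lambda_L(v)=\min_p\big\{\Lambda(p)+\tfrac L2\|v-p\|^2\big\}.
\]
The minimizer $p=p(v)$ solves $p+\nabla\Lambda(p)/L=v$. It is smooth in $v$, and $\|p\|\le\|v\|$ because $\langle p,\nabla\Lambda(p)\rangle\ge0$. For any law $\nu$ with a mean, the Donsker--Varadhan inequality at $p(v)$ gives
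\[
\KL(\nu\|\pi)\ge\langle v,m_\nu\rangle-\Lambda_L(v)+\tfrac L2\|v-p\|^2-\langle v-p,m_\nu\rangle\ge\langle v,m_\nu\rangle-\Lambda_L(v)-\frac{\|m_\nu\|^2}{2L}.
\]
By \eqref{eq:sg}, $\|m_\nu\|^2/(2L)\le\KL(\nu\|\pi)/K$. Take $v=\theta$, let $\nu$ be the conditional law of $\xi$ given $\theta$, and average:
\[
(1+K^{-1})I(\xi;\theta)\ge\E\langle\theta,\xi\rangle-\E\Lambda_L(\theta).
\]
Put $\Phi(v)=\Lambda_L(v)-\frac12v^\top f(\Gamma)v$. Since $f(\Gamma)\preceq\Gamma$, it suffices to prove $\E\Phi(\theta)\le10K^2\gamma^{9/8}N$.

\smallskip\noindent\textbf{The Hessian of $\Phi$.} Let $\pi_p$ be the tilted law proportional to $e^{\langle p,x\rangle}\pi(dx)$. Differentiating $\nabla\Lambda_L(v)=\nabla\Lambda(p(v))$ gives $\nabla^2\Lambda_L(v)=f(\Gamma_{\pi_p})$. We have
\[
\KL(\pi_p\|\pi)=\langle p,m_{\pi_p}\rangle-\Lambda(p)\le\|p\|\sqrt{2K\KL(\pi_p\|\pi)},
\]
so $\KL(\pi_p\|\pi)\le2K\|v\|^2$. Using $0\preceq f\preceq LI$ and \eqref{eq:regular}, with $\beta=\sqrt8K^2$,
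\begin{equation}\label{eq:hess}
\Phi(0)=0,\qquad\|\nabla^2\Phi(v)\|\le L,\qquad\|\nabla^2\Phi(v)\|_{\rm F}\le\beta\|v\| .
\end{equation}

\smallskip\noindent\textbf{Gaussian smoothing.} Let $\tau=\gamma^{3/4}\ge\gamma$ and $\Phi_\tau(v)=\E\Phi(v+\sqrt\tau z)$, where $z$ is an independent standard Gaussian vector. The heat equation and the bound $|\tr\nabla^2\Phi(v)|\le\beta\sqrt N\|v\|$ give
\[
|\Phi_\tau(v)-\Phi(v)|\le\tfrac12\tau\beta\sqrt N\,\big(\|v\|^2+\tau N\big)^{1/2}.
\]
Use this at $v=\theta$ and at $v=0$. Since $\E\|\theta\|^2\le\gamma N$ and $\E\theta=0$,
\begin{equation}\label{eq:heat}
\E\Phi(\theta)\le\tfrac{1+\sqrt2}2\,\beta\tau^{3/2}N+\int_0^1\E\langle g_t,\theta\rangle\,dt,\qquad g_t=\nabla\Phi_\tau(t\theta)-\nabla\Phi_\tau(0).
\end{equation}

\smallskip\noindent\textbf{Decorrelation.} We show that $g_t$ is nearly a function of a noisy observation that carries little information about $\theta$. Let
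\[
Y=t\theta+\sqrt\tau z,\qquad\hat g=\nabla\Phi(Y)-\nabla\Phi_\tau(0),\qquad\hat\theta=\E[\theta\mid Y].
\]
Then $\E[\hat g\mid\theta]=g_t$. The Gaussian Poincar\'e inequality in $z$ and \eqref{eq:hess} give
\[
\E\|\hat g-g_t\|^2\le\tau\,\E\|\nabla^2\Phi(Y)\|_{\rm F}^2\le2\beta^2\tau^2N .
\]
By \eqref{eq:sg}, $\E\|\hat\theta\|^2\le2\gamma I(\theta;Y)\le\gamma^2N/\tau$. Also $\|g_t\|\le L\|\theta\|$, and $\hat g$ is orthogonal to $\theta-\hat\theta$ because it is a function of $Y$. Hence
\[
\E\langle g_t,\theta\rangle=\E\langle g_t,\hat\theta\rangle+\E\langle g_t-\hat g,\theta-\hat\theta\rangle\le\big(L\gamma^{3/2}\tau^{-1/2}+\sqrt2\,\beta\tau^{3/2}\big)N .
\]
Finally, $\tau^{3/2}=\gamma^{3/2}\tau^{-1/2}=\gamma^{9/8}$. Thus \eqref{eq:heat} gives $\E\Phi(\theta)\le(3\beta+L)\gamma^{9/8}N\le10K^2\gamma^{9/8}N$.
\end{proof}

The last lemma uses the method of Bilu and Linial \cite{bilu}, who bound a random signed adjacency matrix through its sums over connected sets. Simultaneous bounds for exponentially many such matrices were used for graph lifts in \cite{agarwal}.

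\begin{lemma}\label{lem:spectral}
Let $M^1,\dots,M^J$ be random $n\times n$ matrices supported on the links. Suppose that each has independent centered entries in $[-1,1]$; different matrices may be dependent. Let
\[
\eta=\max\ \frac1n\sum_{i=1}^n\sum_{a=1}^J\Big\|\frac1d\sum_{j\in\Nb_i}M^a_{ij}c_j^a\Big\|^2,
\]
where the maximum is over vectors $c_j^a$ in a fixed Euclidean space with $\sum_a\|c_j^a\|^2\le1$ for each $j$. If $0<\alpha<1$ and $\alpha^2d\ge4\log d+2$, then for every integer $k\ge1$,
\[
\E\eta\le32\alpha+2q_k/\alpha+8Je^{-\alpha^2dk/2}.
\]
\end{lemma}

\begin{proof}
For a vertex set $\mathcal U$ of $\hat{\mathcal G}$, let $e(\mathcal U)$ be the number of links inside it, and let $M^a(\mathcal U)$ be the sum of $M^a$ over these links.

\smallskip\noindent\textbf{Deleting vertices.} While the remaining vertices contain a set with $|\mathcal U|\le k$ and $e(\mathcal U)>\alpha d|\mathcal U|$, delete that set. The deleted sets are disjoint, so together they contain at most $q_knd$ internal links. Hence at most $q_kn/\alpha$ vertices are deleted.

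Next, delete every vertex that lies in a connected set with $|\mathcal U|>k$ and $|M^a(\mathcal U)|>\alpha d|\mathcal U|$ for some $a$. A vertex lies in at most $d^{2u}$ connected sets of size $u$, since each such set is traced by a walk around a spanning tree. Since $e(\mathcal U)\le du/2$, Hoeffding's inequality bounds the probability of each violation by $2e^{-\alpha^2du}$. A given vertex is thus deleted in this step with probability at most
\[
2J\sum_{u>k}d^{2u}e^{-\alpha^2du}\le2Je^{-\alpha^2dk/2}.
\]
Call a link \emph{bad} if it meets a deleted vertex. The expected fraction of bad links is at most $q_k/\alpha+4Je^{-\alpha^2dk/2}$.

\smallskip\noindent\textbf{Norm on the other links.} Let $M$ be one of the matrices with its bad entries set to zero. Every connected set of remaining vertices satisfies $|M(\mathcal U)|\le\alpha d|\mathcal U|$. Summing over components extends this bound to all vertex sets. For a set $\mathcal R$ of receivers and a set $\mathcal T$ of transmitters, it follows that
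\begin{equation}\label{eq:cut}
|\mathbf 1_{\mathcal R}^\top M\mathbf 1_{\mathcal T}|\le d\min\big\{|\mathcal R|,\ |\mathcal T|,\ \alpha(|\mathcal R|+|\mathcal T|)\big\}.
\end{equation}
For nonnegative vectors $p,p'$, write
\[
p^\top Mp'=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{\{p>s\}}^\top M\,\mathbf 1_{\{p'>t\}}\,ds\,dt .
\]
Use the first bound in \eqref{eq:cut} where $t<\sqrt\alpha\,s$, the second where $s<\sqrt\alpha\,t$, and the third elsewhere. Since $\int_0^\infty s\,|\{p>s\}|\,ds=\|p\|^2/2$, this gives
\[
|p^\top Mp'|\le\sqrt\alpha\,d\,\big(\|p\|^2+\|p'\|^2\big).
\]
Splitting arbitrary unit vectors into positive and negative parts yields $\|M\|\le4\sqrt\alpha\,d$.

\smallskip\noindent\textbf{Conclusion.} Split each inner sum in $\eta$ into its bad links and its other links. By the norm bound, the other links alone give a value of at most $16\alpha$. If a fraction $\beta_i$ of the links of receiver $i$ is bad, the triangle inequality shows that those links alone give at most $\beta_i^2\le\beta_i$ at that receiver. Therefore $\eta\le32\alpha+2n^{-1}\sum_i\beta_i$, and taking expectations proves the lemma.
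\end{proof}

\end{document}
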